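# A Short Convergence Proof for Finite Horizon Quadratic Control of Graphon Q-noise Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunyak and Caines showed that, on a finite time horizon, the optimal states of linear quadratic Gaussian network problems converge to the optimal state of a graphon problem with Q-noise. The bounded system and cost operators are assumed to converge in operator norm, with invertible control weights, while the initial states converge in $L_2$ and the noises converge in mean square. A short proof of this theorem is given here. By Radon's classical linearization, the optimal state is written in terms of a single operator exponential, and convergence follows from the continuity of exponentiation and inversion. No a priori bound on the sequence of Riccati solutions, Gronwall comparison or Itô isometry is required. Under the same assumptions, the errors in the optimal states, controls and costs are at most proportional to the error in the data for all sufficiently large networks.

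## 1 Introduction

The cost of computing an optimal controller for a network grows quickly with the number of nodes. For very large networks it is natural to solve one limit problem instead, provided that its solution is known to be close to those of the finite problems.

Graphons [11] supply such limits for dense graphs. An adjacency matrix is regarded as a kernel on the unit square, so that networks of all sizes act on the one space $L_2[0,1]$ and can be compared there.

Gao and Caines [7] developed this approach for deterministic linear control. Dunyak and Caines added spatially correlated disturbances, called Q-noise, in [5], and proved the convergence of the optimally controlled states in [6, Theorem 3.3]. That theorem is the subject of this article. Estimation and game problems for the model are treated in [4]. Xu, Gou and Huang [14] study a related social optimum problem whose Riccati equation is diagonal in the eigenbasis of the graphon. A general approximation theory for Riccati equations in Hilbert space goes back to Gibson [8].

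The proof given here uses two classical devices. The first is Radon's correspondence between Riccati equations and linear Hamiltonian systems [12] (see also [10], [13]), whose exponential form underlies the numerical method of Davison and Maki [3]. The second is the removal of an additive noise by subtracting it from the state. A pathwise comparison of graphon states also appears in [14]. The contribution of this article is to show that the two devices together reduce the theorem of [6] to the continuity of an explicit formula.

The subsections below describe the problem and the argument. Section 2 fixes the notation and solves the linear state equation. Section 3 states the convergence theorem and relates it to the statement in [6], and Section 4 notes what the method leaves open. The main proof is in Appendices A and B.

### 1.1 Motivation: Networks and Their Graphon Limits

Consider $N$ nodes whose states obey

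$$dx^i_t=\Big(a_Nx^i_t+\frac1N\sum_{j=1}^N A^N_{ij}x^j_t+b_Nu^i_t+\frac1N\sum_{j=1}^N B^N_{ij}u^j_t\Big)dt+dW^N_i(t),$$

where the Brownian motions $W^N_i$ may be correlated. Divide $[0,1]$ into equal intervals $P_1,\dots,P_N$, and identify vectors with step functions and matrices with step kernels. The network becomes a system in $L_2[0,1]$,

$$dx^{[N]}_t=\big(A^{[N]}x^{[N]}_t+B^{[N]}u^{[N]}_t\big)dt+dw^{[N]}_t, \tag{1}$$

in which each of $A^{[N]}$ and $B^{[N]}$ is an integral operator plus a multiple of the identity. The limit system is

$$dx_t=(Ax_t+Bu_t)dt+dw_t. \tag{2}$$

### 1.2 Convergence of Linear Quadratic Q-noise Problems

Give (1) and (2) quadratic costs, and close each loop with its Riccati feedback. The proof in [6] that $x^{[N]}_t\to x_t$ has three parts.

1. A Gronwall argument bounds the Riccati solutions uniformly in $N$.
2. The difference of two Riccati equations is expanded, and a second Gronwall argument shows that the solutions converge.
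3. A separate theorem, proved with the Itô isometry and a series expansion of the noise, shows that the states form a Cauchy sequence.

The third part can be shortened by subtracting the two state equations, as is done in [14], which leaves a further integral inequality. The first two parts can be delegated to a continuous dependence theorem for nonlinear equations, which moves the estimates into the proof of that theorem.

Here no two differential equations are compared. A two-line calculation on a single system expresses both its Riccati solution and its closed-loop evolution through one operator exponential. Only then is $N$ allowed to vary.

## 2 Preliminaries

### 2.1 Notation

- The horizon $T<\infty$ is fixed. The real space $L_2[0,1]$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$.
- All operators are bounded and linear. The operator norm is $\|\cdot\|$, the adjoint of $U$ is $U^*$, and $I$ is the identity.
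- For an $L_2[0,1]$-valued process $z$, let $\|z\|_{\rm ms}=\sup_{0\le t\le T}\big(\mathbb E\|z_t\|_2^2\big)^{1/2}$.
- An object defined for (2) carries the superscript $[N]$ when it is defined for (1).

The exponential series and the Neumann series give, respectively,

$$\|e^{V}-e^{U}\|\le e^{\max(\|U\|,\|V\|)}\,\|V-U\|, \tag{3}$$

$$\|V^{-1}-U^{-1}\|\le 2\|U^{-1}\|^2\,\|V-U\|\quad\text{whenever } \|U^{-1}\|\,\|V-U\|\le\tfrac12 . \tag{4}$$

### 2.2 Q-noise

Let $W_1,W_2,\dots$ be independent standard Brownian motions. A Q-noise is taken here to be a process

$$w_t=\sum_{r=1}^\infty g_rW_r(t),\qquad g_r\in L_2[0,1],\quad \sum_r\|g_r\|_2^2<\infty . \tag{5}$$

This is a Wiener process in $L_2[0,1]$, and its version with continuous paths is used [2, Ch. 4]. It satisfies $\mathbb E\|w_t\|_2^2=t\sum_r\|g_r\|_2^2$, so $\|w\|_{\rm ms}<\infty$.

The network noises and their limit in [6, Eqs. (25), (26)] all have the form (5) with the same $W_r$. For the $N$th network, $g_r^{[N]}=\sum_k c^N_{k,r}\mathbf 1_{P_k}$. The difference $w^{[N]}-w$ is again of the form (5), and therefore

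$$\|w^{[N]}-w\|_{\rm ms}^2=\mathbb E\|w^{[N]}_T-w_T\|_2^2 . \tag{6}$$

### 2.3 Linear Dynamical Systems

One fact about differential equations is needed [1, Ch. III]. In a Banach space, a linear equation with a norm-continuous bounded operator coefficient has exactly one solution on $[0,T]$ with a prescribed value at a given time.

**Lemma 2.1 (Variation of Constants).** *Let $K_t$ be norm continuous on $[0,T]$, and let $\dot X_t=K_tX_t$, $X_T=I$. Then every $X_t$ is invertible. With $\Phi(t,s)=X_tX_s^{-1}$, the unique continuous solution of $x_t=x_0+\int_0^tK_sx_s\,ds+w_t$ is*

$$x_t=w_t+\Phi(t,0)x_0+\int_0^t\Phi(t,s)K_sw_s\,ds . \tag{7}$$

*Proof:* Let $\dot Z=-ZK$, $Z_T=I$. Then $ZX$ has zero derivative, so $ZX=I$. Both $XZ$ and $I$ solve $\dot U=KU-UK$, $U_T=I$, so $XZ=I$. For $y=x-w$, the state equation reads $\dot y=Ky+Kw$, $y_0=x_0$. This is equivalent to $\frac{d}{dt}(Zy)=ZKw$, $y_0=x_0$, which integrates to (7). $\square$

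Formula (7) is the mild solution used in [6], with the stochastic integral integrated by parts.

## 3 Linear Quadratic Control

### 3.1 Finite Time Horizon

A *Q-LQG problem* consists of system (2), with time-invariant $A$ and $B$ and a deterministic initial state $x_0\in L_2[0,1]$, together with the cost

$$J(u)=\mathbb E\Big[\int_0^T\big(\langle Mx_t,x_t\rangle+\langle Ru_t,u_t\rangle\big)dt+\langle M_Tx_T,x_T\rangle\Big].$$

Here $M$, $M_T$ and $R$ are self-adjoint and non-negative, and $R$ is invertible. With $G=BR^{-1}B^*$, the Riccati equation and its feedback are

$$-\dot S_t=A^*S_t+S_tA-S_tGS_t+M,\qquad S_T=M_T, \tag{8}$$

$$u_t=-R^{-1}B^*S_tx_t . \tag{9}$$

The closed-loop state is thus given by (7) with $K_t=A-GS_t$.

Equation (8) has a unique non-negative self-adjoint solution on $[0,T]$, and (9) minimizes $J$ over adapted square-integrable controls [9, Sec. 4]. This explains the word "optimal" and is not used in the proofs. As in [6], the convergence theorem takes the Riccati solutions as given.

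*Remark:* In [6], equation (8) is imposed on the quadratic forms $\langle S_tv,v\rangle$. Such a solution also satisfies (8) in operator norm. By polarization and the uniform boundedness principle, $S$ is bounded on $[0,T]$, and hence so is the right side $F_t$ of (8). Thus $|\langle(S_t-S_s)v,v\rangle|\le c|t-s|\,\|v\|_2^2$ for some $c$, and self-adjointness makes $S$, and then $F$, norm continuous. Finally $S_t=M_T+\int_t^TF_s\,ds$, since both sides are self-adjoint and have the same quadratic form.

The next lemma expresses the closed loop directly in terms of the data.

**Lemma 3.1 (Radon's Formula).** *Let $S$ solve (8) on $[0,T]$. Let $X$ be as in Lemma 2.1 for $K_t=A-GS_t$, and put $Y_t=S_tX_t$. Then*

$$\begin{pmatrix}X_t\\ Y_t\end{pmatrix}=e^{(t-T)H}\begin{pmatrix}I\\ M_T\end{pmatrix},\qquad H=\begin{pmatrix}A&-G\\ -M&-A^*\end{pmatrix}. \tag{10}$$

*Proof:* See Appendix A.

The distance between the data of the $N$th problem and those of the limit problem is measured by

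$$\begin{aligned}\delta_N={}&\|A^{[N]}-A\|+\|B^{[N]}-B\|+\|R^{[N]}-R\|+\|M^{[N]}-M\|\\&+\|M_T^{[N]}-M_T\|+\|x_0^{[N]}-x_0\|_2+\|w^{[N]}-w\|_{\rm ms}.\end{aligned}$$

**Theorem 3.2 (Q-LQG Convergence).** *Consider Q-LQG problems for (1) and (2) such that $\delta_N\to0$. Let $S^{[N]}$ and $S$ be the self-adjoint solutions of their Riccati equations, and let $x^{[N]}$ and $x$ be the states under the feedbacks (9). Then there are constants $C$ and $N_0$ such that*

$$\sup_{0\le t\le T}\|S^{[N]}_t-S_t\|+\|x^{[N]}-x\|_{\rm ms}\le C\delta_N\qquad\text{for all }N\ge N_0. \tag{11}$$

*In particular, each $\epsilon>0$ has an $N(\epsilon)$ such that $\mathbb E\|x^{[N]}_t-x_t\|_2<\epsilon$ for all $N>N(\epsilon)$ and all $t\in[0,T]$.*

*Proof:* See Appendix B.

**Corollary 3.2.1.** *Under the assumptions of Theorem 3.2, the controls (9) and their costs satisfy*

$$\|u^{[N]}-u\|_{\rm ms}=O(\delta_N),\qquad |J^{[N]}(u^{[N]})-J(u)|=O(\delta_N).$$

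*Proof:* By (4) and (11), the gains in (9) differ by $O(\delta_N)$, uniformly in $t$. Since $\|x\|_{\rm ms}<\infty$ by (7), the first claim follows from (11). For the second, apply to each of the three terms of $J$ the Cauchy–Schwarz bound

$$|\mathbb E\langle P'z'_t,z'_t\rangle-\mathbb E\langle Pz_t,z_t\rangle|\le\|P'-P\|\,\|z'\|_{\rm ms}^2+\|P\|\big(\|z'\|_{\rm ms}+\|z\|_{\rm ms}\big)\|z'-z\|_{\rm ms}.\qquad\square$$

*Remark:* The order $\delta_N$ cannot be improved in general. Take $A=M=M_T=0$, $x_0\equiv1$ and $A^{[N]}=N^{-1}I$, with all other data independent of $N$. Then $\delta_N=1/N$, while $\mathbb E[x^{[N]}_T-x_T]=(e^{T/N}-1)x_0$ has norm at least $T\delta_N$.

### 3.2 Relation to the Original Statement

Theorem 3.3 of [6] assumes that the five operator differences in $\delta_N$ tend to zero. Its assumptions (A0) and (A2) are the Cauchy conditions for the initial states in $L_2[0,1]$ and for the noises in mean square, whose limits are $x_0$ and $w$. By (6), the last two terms of $\delta_N$ also tend to zero. Invertibility of the control weights is already required in [6] to state the Riccati equations. Hence Theorem 3.2 contains that theorem in full.

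The remaining hypotheses of [6] are not needed. These are the convergence of the covariance operators, the conditions (A1) and (B1) on the evolution operators, and the bound (B0), which reads $\sum_{k,r\le N}|c^N_{k,r}|^2\le C$.

Removing (B0) matters. As printed, it gives $\|g^{[N]}_r\|_2^2=N^{-1}\sum_k|c^N_{k,r}|^2\le C/N$ for $r\le N$, which forces the limit noise to vanish. A factor $1/N$ is presumably intended in (B0), and Theorem 3.2 covers either reading.

## 4 Future Directions

The constant in (11) depends on $T$, and the argument gives no bound that is uniform in the horizon. Such a bound, under stabilizability and detectability assumptions, would be useful for the long-range average and discounted problems of [6]. The proof also relies on bounded coefficients, in (10), and on additive noise, in (7). Unbounded generators and state-dependent noise would require a different representation.

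## Appendix A: Proof of Lemma 3.1

By the definition of $X$ and by (8),

$$\begin{aligned}\dot X&=(A-GS)X=AX-GY,\\ \dot Y&=(\dot S+SA-SGS)X=-(M+A^*S)X=-MX-A^*Y .\end{aligned}$$

This is a linear system with constant coefficient $H$ and terminal value $(X_T,Y_T)=(I,M_T)$. Its unique solution is (10). $\square$

## Appendix B: Proof of Theorem 3.2

For operator-valued functions, write $F^{[N]}\approx F$ if $F$ is bounded and $\|F^{[N]}-F\|=O(\delta_N)$ as $N\to\infty$, both uniformly in the time arguments. Since $\delta_N\to0$, this relation is preserved by sums, products and adjoints. By (3) it is preserved by exponentials. By (4) it is preserved by inversion, provided that $F^{-1}$ exists and is uniformly bounded, a condition on the limit alone.

The hypothesis therefore gives $G^{[N]}\approx G$ and $H^{[N]}\approx H$. By (10), $X^{[N]}\approx X$ and $Y^{[N]}\approx Y$. The inverse $X_t^{-1}$ exists by Lemma 2.1, and it is continuous, hence bounded, on $[0,T]$. So $(X^{[N]})^{-1}\approx X^{-1}$. The relation then passes in turn to

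$$S_t=Y_tX_t^{-1},\qquad K_t=A-GS_t,\qquad \Phi(t,s)=X_tX_s^{-1},\qquad \Psi(t,s):=\Phi(t,s)K_s .$$

Subtract formula (7) for the two systems:

$$\begin{aligned}x^{[N]}_t-x_t={}&\big(w^{[N]}_t-w_t\big)+\big(\Phi^{[N]}(t,0)x^{[N]}_0-\Phi(t,0)x_0\big)\\&+\int_0^t\Psi^{[N]}(t,s)\big(w^{[N]}_s-w_s\big)ds+\int_0^t\big(\Psi^{[N]}-\Psi\big)(t,s)\,w_s\,ds .\end{aligned}$$

In the norm $\|\cdot\|_{\rm ms}$, the first term is at most $\delta_N$ and the second is $O(\delta_N)$. By Minkowski's inequality, the two integrals are at most $T\delta_N\sup\|\Psi^{[N]}\|$ and $T\|w\|_{\rm ms}\sup\|\Psi^{[N]}-\Psi\|$, and both are $O(\delta_N)$. Together with $S^{[N]}\approx S$, this proves (11). The last assertion follows from $\mathbb E\|x^{[N]}_t-x_t\|_2\le\|x^{[N]}-x\|_{\rm ms}$. $\square$
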